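# The order of the shortest robust nonparametric confidence interval for a median regression coefficient with many normal covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence intervals for one coefficient of a median regression with $n$ observations and $p$ nuisance covariates. Coverage is required for every design and for all independent errors whose laws lie in $(c_1,c_2,\gamma)$-neighborhoods, of size $\lambda$, of unknown absolutely continuous distributions with median zero. Length is measured at a reference model with standard normal nuisance covariates and errors, in the worst case over the nuisance coefficients. For a bounded nondegenerate regressor of interest, $p\le n^{1-\kappa}$ with fixed $\kappa>0$, and $\lambda\to0$, we prove that the smallest possible length has the exact order
$$\lambda+\frac1{\sqrt n}+\Big(\frac pn\Big)^{3/4}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}}$$
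in probability. In particular, when $\lambda=0$, a length of order $n^{-1/2}$ is attainable if and only if $p^3=O(n\log n/(\log\log n)^2)$. The lower bound comes from a small gap from the normal distribution which moves the median but cannot be reliably detected after the covariates have been fitted. The upper bound is attained by a randomized sign procedure with a deconvolution step. A simple nonrandomized sign interval is optimal up to the logarithmic factor.

*AMS 2000 Subject classifications:* Primary 62G15, 62G35; Secondary 62J05, 62C20

*Key words:* $(c_1,c_2,\gamma)$-neighborhood, deconvolution, median regression, minimax length, nuisance parameter, robust nonparametric confidence interval, sign test.

## 1 Introduction

Since Huber (1964, 1968), a central aim of robust inference has been to find short confidence intervals whose level holds throughout a neighborhood of the model. For the median this can be done even when the model distribution is unknown. Yohai and Zamar (2004) recalibrated the sign interval for $\varepsilon$-contamination, and Ando, Kakiuchi and Kimura (2009) treated the $(c,\gamma)$-neighborhood. Kakiuchi and Kimura (2012) introduced the $(c_1,c_2,\gamma)$-neighborhood, which combines contamination with a bounded distortion of the density, called a gap. They showed that the calibration depends on a single number, the size $\lambda$, and that their interval is asymptotically shortest for uncontaminated data. For regular densities its length has order $\lambda+n^{-1/2}$.

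In most applications a median has to be adjusted for covariates, and Yohai and Zamar (2004, Section 4) named the regression slope as a problem for further study. Without contamination, sign statistics give joint confidence regions for all coefficients which are valid in finite samples (Chernozhukov, Hansen and Jansson, 2009; Coudin and Dufour, 2009). With $p$ nuisance covariates, however, the projection of such a region on one axis typically has length of order $\sqrt{p/n}$.

Shorter intervals have been obtained under stronger assumptions. Normal approximations for least absolute deviations hold under regularity conditions when $p^3/n\to0$ up to logarithms (Welsh, 1989; He and Shao, 2000), and smoothing extends this range for smooth error densities (He, Pan, Tan and Zhou, 2023). Lei and Bickel (2021) gave exact tests for slopes when the errors are exchangeable. In the opposite direction, without any regression model, distribution-free intervals for a conditional median cannot in general shrink (Medarametla and Candès, 2021). As far as we know, the shortest length under the linear median assumption alone has not been determined when $p$ grows, even for $\lambda=0$.

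In this paper we determine its order at a normal reference model, for $p\le n^{1-\kappa}$ and $\lambda\to0$. The cost of the nuisance covariates is
$$\rho_n=\Big(\frac pn\Big)^{3/4}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}}. \tag{1.1}$$
No valid confidence set has length of smaller order than $\rho_n$ for all values of the nuisance coefficients (Theorem 4.4). This holds even for the intercept of a model with identically distributed errors whose density is within a factor $1+o(1)$ of a normal density. Conversely, we construct an interval which is valid for every design and sample size and has length $O_P(\lambda+n^{-1/2}+\rho_n)$ at the reference model (Theorem 4.3). Thus the exponent $3/4$, familiar from the remainder in Bahadur's (1966) representation, is a limit on all nonparametric procedures. The remainder $(p/n)^{3/4}$ itself can be beaten, but only by the logarithmic factor in (1.1).

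Several ingredients come from earlier work. Restricting a nuisance parameter to a preliminary confidence set follows Berger and Boos (1994) and Chaudhuri and Zivot (2011). Our kernels are those of Stefanski and Carroll (1990), and El Karoui and Purdom (2018) deconvolved high-dimensional residuals for the bootstrap. High-frequency perturbations are standard in lower bounds for deconvolution (Carroll and Hall, 1988). Diakonikolas, Kane and Stewart (2017) hid non-normal structure along an unknown direction to obtain computational lower bounds. The new steps are a second moment inequality for least squares residuals (Lemma 3.2) and a way of deconvolving that preserves nonparametric coverage (Section 4.2).

Section 2 describes the model. Section 3 constructs the least favorable gaps. Section 4 gives the confidence intervals and proves their optimality, and Section 5 treats the corresponding tests. All proofs are in Section 6.

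## 2 The regression model and the $(c_1,c_2,\gamma)$-neighborhood

Let $0\le c_1\le1-\gamma\le c_2<\infty$, $c_1\ne c_2$ and $0\le\gamma<1$. The neighborhood of Kakiuchi and Kimura (2012) around a distribution $F^\circ$ on $\mathbb R$ is
$$\mathcal P_{c_1,c_2,\gamma}(F^\circ)=\{G\mid c_1F^\circ\{A\}\le G\{A\}\le c_2F^\circ\{A\}+\gamma\ \text{ for all Borel }A\}.$$
Its size is $\lambda=\min\{1-c_1,\ c_2-1+2\gamma\}$, and we assume $\lambda<1$. The case $\gamma=0$ is their $G$-neighborhood. Applying the defining inequalities to $A$ and its complement gives
$$|G\{A\}-F^\circ\{A\}|\le\lambda\ \text{ for all }A,\qquad |2G\{A\}-1|\le\lambda\ \text{ if }F^\circ\{A\}=1/2. \tag{2.1}$$

We observe
$$y_i=\theta x_i+z_i^T\beta+e_i,\qquad i=1,\dots,n, \tag{2.2}$$
where $\theta\in\mathbb R$ is the parameter of interest and $\beta\in\mathbb R^p$ is a nuisance parameter. Put $w_i=(x_i,z_i^T)^T$. Let $Z$ and $W$ be the matrices with rows $z_i^T$ and $w_i^T$, and let $H_Z$ and $H_W$ be the orthogonal projections on their column spaces.

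**Definition 2.1** The errors are *admissible* if, given the design, they are independent and the law of $e_i$ belongs to $\mathcal P_{c_1,c_2,\gamma}(F_i^\circ)$ for some absolutely continuous $F_i^\circ$ with unique median $0$. A possibly randomized confidence set $I_n$ has *nonparametric $(c_1,c_2,\gamma)$-robust coverage* $1-\alpha$ if $P\{\theta\in I_n\}\ge1-\alpha$ for every design, every $(\theta,\beta)$ and all admissible errors.

We write $|I_n|$ for the Lebesgue measure of $I_n$. Throughout, $\alpha\in(0,1)$ is fixed, while $p$, $x=(x_1,\dots,x_n)^T$ and the neighborhood may depend on $n$. The following conditions describe the reference model. They are used only to evaluate length and power.

(C1) $1\le p\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$, and $\lambda\to0$.

(C2) The $z_i$ are independent $N(0,I_p)$. The $x_i$ are nonrandom, with $\bar x:=n^{-1}\sum|x_i|\ge1/C_0$ and $n^{-1}\sum e^{|x_i|}\le C_0$ for a fixed $C_0$.

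(C3) The $e_i$ are independent of each other and of $Z$. They have a fixed common distribution $F^\circ$ with median $0$ and a Lipschitz density $f$, where $f(0)>0$.

Condition (C2) includes the intercept ($x_i=1$) and a treatment contrast ($x_i=\pm1$). By conditioning on $x$, it also includes one coefficient of a standard normal design.

## 3 Least favorable gaps from the normal distribution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Fix a smooth probability density $k$ supported in $[1,2]$, and put
$$\Psi(u)=\int\cos(\xi u)k(\xi)\,d\xi,\qquad \psi=-\Psi'.$$
Both functions decrease rapidly, $\Psi(0)=1$, $\psi$ is odd and $|\psi|\le2$. For $\omega>0$ and $|a|<1/2$, the function
$$g_a(y)=\phi(y)\{1+a\psi(\omega y)\} \tag{3.1}$$
is a positive probability density. For $a\neq0$ it lies in the $G$-neighborhood $\mathcal P_{1-2|a|,1+2|a|,0}(\Phi)$.

**Lemma 3.1** *There are constants $\omega_0$ and $\epsilon_0\in(0,1/4)$ with the following property. If $\omega\ge\omega_0$ and $\omega|m|\le\epsilon_0$, then there is a number $a(m)$ with $|a(m)|\le2\omega|m|$ such that $g_{a(m)}$ has median $m$.*

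Suppose that $y=Z\beta+\varepsilon$, where the $\varepsilon_i$ have densities $g_{a_i}$ and are independent of each other and of $Z$. Let $\bar L$ be the likelihood ratio of $(Z,(I-H_Z)\varepsilon)$ with respect to the case $a_1=\dots=a_n=0$, and let $E_0$ denote expectation in that case.

**Lemma 3.2** *Let $1\le p<n$, let $Z$ have independent standard normal entries, and let $B$ have the $\mathrm{Beta}(p/2,(n-p)/2)$ distribution. There is a constant $C_k$, depending only on $k$, such that*
$$E_0\bar L^2\le\sqrt2\;E\exp\Big(\frac{C_k}{\omega}\,e^{-\omega^2B}\sum_{i=1}^na_i^2\Big).$$

**Theorem 3.1** *Assume (C1) and (C2), and let $\omega=(200\,n\log n/p)^{1/2}$. There is $c>0$ such that, for all large $n$ and all $|t|\le c\rho_n$, the numbers $a_i=a(tx_i)$ are defined and $E_0\bar L^2\le2$. Moreover, $\max_i|a_i|\to0$ uniformly in these $t$.*

With this choice of $a_i$, the data satisfy (2.2) with $\theta=t$ and errors $e_i=\varepsilon_i-tx_i$ of median exactly zero. Nevertheless, their residuals cannot be reliably distinguished from those of the normal model with $\theta=0$.

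**Remark 3.1** The errors in Theorem 3.1 are independent of $Z$. They are identically distributed when $x_i=1$, and have one law in each group when $x_i=\pm1$. The ratios $g_{a_i}/\phi$ tend to $1$ in every Hölder norm of exponent less than $1/2$. They are not uniformly Lipschitz, so there is no conflict with asymptotic results which assume smoother densities.

## 4 Robust nonparametric confidence intervals

Put $\operatorname{sgn}(0)=1$ and $\sigma_i=\operatorname{sgn}(x_i)$. For a candidate value $b=(t,\eta)\in\mathbb R\times\mathbb R^p$ of $(\theta,\beta)$, let $s(b)$ be the vector with entries $s_i(b)=\operatorname{sgn}(y_i-w_i^Tb)$.

### 4.1 The sign interval with nuisance covariates

Write $\alpha=\alpha_1+\alpha_2$ with fixed $\alpha_1,\alpha_2>0$. Let $X$ have the binomial distribution $B(n,(1-\lambda)/2)$. Let $k_n$ be the largest integer $j\le n(1-\lambda)/2-1$ such that $P\{j<X<n-j\}\ge1-\alpha_1$, and put $\tau_n=1-2k_n/n$. Consider the conditions
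$$|T(b)|<\tau_n,\qquad\text{where }\ T(b)=\frac1n\sum_{i=1}^n\sigma_is_i(b), \tag{4.1}$$
$$|H_Ws(b)|\le\lambda\sqrt n+\sqrt{(p+1)/\alpha_2}. \tag{4.2}$$
Let $I_n^\circ$ be the smallest interval containing every $t$ for which some $b=(t,\eta)$ satisfies both.

**Theorem 4.1** *For all $n$ and $p$, the interval $I_n^\circ$ has nonparametric $(c_1,c_2,\gamma)$-robust coverage $1-\alpha$.*

Following Kakiuchi and Kimura (2012), we allow the real size $\tilde\lambda$ of the neighborhood to differ from the design size $\lambda$.

**Theorem 4.2** *Assume (C1) and (C2), and let $F^\circ$ be as in (C3). Suppose that, given $Z$, the errors are independent with laws in a neighborhood $\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)$ of size $\tilde\lambda\to0$. Then, uniformly in $(\theta,\beta)$,*
$$|I_n^\circ|\le\frac{\tau_n}{f(0)\bar x}+O_P\big((p/n)^{3/4}+\lambda^{3/2}+\tilde\lambda\big),\qquad \tau_n=\lambda+O(n^{-1/2}).$$

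The leading term is the first-order length of the robust sign interval of level $1-\alpha_1$ when $\beta$ is known. The interval $I_n^\circ$ uses no information about $F^\circ$.

### 4.2 The deconvolved sign interval

The term $(p/n)^{3/4}$ arises because $\eta$ may be chosen to exploit the fluctuations of $T(b)$. We now add a condition that rules out the smoother part of these fluctuations.

Fix tuning constants $f_0>0$ and $\kappa\in(0,1)$, and let $n\ge2$. Let $D_2$ consist of the indices of the $\lceil n/2\rceil$ largest $|x_i|$, and let $D_1$ consist of the other $m=\lfloor n/2\rfloor$ indices. Put
$$\varsigma=\frac1{f_0}\sqrt{\frac{\pi}{8m}},\qquad h^2=\frac{16\,\varsigma^2p}{\kappa\log n}.$$

Let $Z_1$ be the submatrix of $Z$ with rows in $D_1$, and let $N_1,\dots,N_n$ be auxiliary independent standard normal variables. Define
$$\xi(b)=\varsigma\,(Z_1^TZ_1)^{-1/2}\sum_{i\in D_1}|N_i|\,s_i(b)\,z_i .$$
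If $\lambda=0$ and $b$ is the true value, then $\xi(b)$ is exactly $N(0,\varsigma^2I_p)$, whatever the error laws are.

Fix a smooth even function $\hat K$ supported in $[-1,1]$ with $\hat K(0)=1$. For $v\ge0$, put
$$K_v(u)=\frac1{2\pi}\int\cos(u\xi)\,\hat K(\xi)\,e^{v\xi^2/2}\,d\xi,\qquad S_v(u)=2\int_0^uK_v .$$
With $v_i=\varsigma^2\min(|z_i|^2,2p)/h^2$, define
$$T_2(b)=\frac1n\sum_{i\in D_2}\sigma_is_i(b),\qquad \tilde T(b)=\frac1n\sum_{i\in D_2}\sigma_iS_{v_i}\Big(\frac{y_i-w_i^Tb}{h}\Big).$$
Let $\mu(b)$ and $V(b)$ be the mean and variance of $\tilde T(t,\eta+\xi^*)$ when $\xi^*\sim N(0,\varsigma^2I_p)$ and the data are held fixed.

We accept $b=(t,\eta)$ if three conditions hold. The first is (4.2) with $\alpha_2=\alpha/4$. The second is
$$|T_2(b)|\le\lambda+\sqrt{4/(\alpha n)}. \tag{4.3}$$
The third is that some $\zeta\in\mathbb R^p$ satisfies
$$|\zeta-\xi(b)|^2\le\frac{4\varsigma^2(\lambda^2n+2\lambda p)}{\alpha}\quad\text{and}\quad |\tilde T(t,\eta+\zeta)-\mu(b)|^2\le\frac{4V(b)}{\alpha}. \tag{4.4}$$
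The third condition is omitted if $Z_1$ has rank less than $p$. Let $I_n^*$ be the smallest interval containing the first coordinates of all accepted $b$.

**Theorem 4.3** *The following results hold:*

*(i) For all $n\ge2$, all $p$ and all values of the tuning constants, $I_n^*$ has nonparametric $(c_1,c_2,\gamma)$-robust coverage $1-\alpha$.*

*(ii) Assume (C1)–(C3), and use $f_0=f(0)$ and the constant $\kappa$ of (C1). Then, uniformly in $(\theta,\beta)$,*
$$\sup_{t\in I_n^*}|t-\theta|=O_P(\lambda+n^{-1/2}+\rho_n).$$

### 4.3 The smallest possible length

**Theorem 4.4** *Assume (C1) and (C2). There is $c>0$ such that the following holds for all large $n$. For every possibly randomized confidence set $I_n$ with nonparametric $(c_1,c_2,\gamma)$-robust coverage $1-\alpha$, there is $\beta\in\mathbb R^p$ such that, for $\theta=0$ and standard normal errors,*
$$P\Big\{|I_n|\ge c\Big(\frac{\lambda}{\max_i|x_i|}+\frac1{\sqrt n}+\rho_n\Big)\Big\}\ge c .$$
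*The bound $P\{|I_n|\ge c\rho_n\}\ge c$ holds for some $\beta$ even if coverage is required only for the models of Theorem 3.1, and only on average over $Z$.*

Theorems 4.3 and 4.4 together give the main result.

**Corollary 4.1** *Assume (C1) and (C2), and suppose that $\max_i|x_i|$ is bounded or that $\lambda=0$. Let $\ell_n>0$. There exist confidence intervals with nonparametric $(c_1,c_2,\gamma)$-robust coverage $1-\alpha$ and with length $O_P(\ell_n)$ at standard normal errors, uniformly in $(\theta,\beta)$, if and only if*
$$\lambda+n^{-1/2}+\rho_n=O(\ell_n).$$
*In particular, for $\lambda=0$ the order $n^{-1/2}$ is attainable if and only if $p^3=O\big(n\log n/(\log\log n)^2\big)$.*

**Remark 4.1** Since $\alpha<1$ is arbitrary, Theorem 4.4 also restricts point estimation and asymptotic inference. For any estimator $\hat\theta$ and any $\ell_n=o(\rho_n)$, the smallest coverage probability of $\hat\theta\pm\ell_n$ over the models of Theorem 3.1 tends to zero.

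**Remark 4.2** We do not determine the constant in front of $\rho_n$, and we make no claim that either interval can be computed efficiently. Coverage holds for every design, but the results on length are proved only under (C2).

## 5 Robust nonparametric tests

A test of $H_0:\theta=\theta_0$ has *nonparametric $(c_1,c_2,\gamma)$-robust level* $\alpha$ if its rejection probability under $H_0$ is at most $\alpha$ for every design, every $\beta$ and all admissible errors. The next theorem gives the order of the smallest consistency distance.

**Theorem 5.1** *The following results hold:*

*(i) The test which rejects when $\theta_0\notin I_n^*$ has nonparametric $(c_1,c_2,\gamma)$-robust level $\alpha$. Under the assumptions of Theorem 4.3(ii), its power tends to $1$ uniformly in $\beta$ if $|\theta-\theta_0|/(\lambda+n^{-1/2}+\rho_n)\to\infty$.*

*(ii) Assume (C1) and (C2). There is $c>0$ such that the following holds for all large $n$. If $|\theta-\theta_0|\le c(\lambda/\max_i|x_i|+n^{-1/2}+\rho_n)$, then for every test with robust level $\alpha$, the infimum over $\beta$ of its power at $\theta$ with standard normal errors is at most $1-(1-\alpha)^2/2$.*

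## 6 Proofs

The letter $C$ denotes constants which do not depend on $n$ or $p$. Put $r=\sqrt{p/n}$. Under (C1) and (C2) we have $r\le n^{-\kappa/2}$, $|x|^2\le Cn$ and $\max_i|x_i|\le\log(C_0n)$.

### Proof of Lemma 3.1

Integration by parts gives
$$J(m):=\int_{-\infty}^m\psi(\omega y)\phi(y)\,dy=-\frac{\Psi(\omega m)\phi(m)}{\omega}+\frac1\omega\int_{-\infty}^m\Psi(\omega y)\phi'(y)\,dy .$$
Since $|\phi'(y)|\le|y|$, the last term is $O(\omega^{-3})$. Hence $-J(m)\ge\phi(0)/(2\omega)$ if $\omega$ is large and $\omega|m|$ is small. The number $a(m)=-\{\Phi(m)-1/2\}/J(m)$ satisfies $\Phi(m)+a(m)J(m)=1/2$ and $|a(m)|\le2\omega|m|$. $\square$

### Proof of Lemma 3.2

Let $L(y)=\prod_i\{1+a_i\psi(\omega y_i)\}$, which is positive. Given $Z$, let $U\sim N(0,I-H_Z)$ and $U_1,U_2\sim N(0,H_Z)$ be independent. Then $\bar L=E[L(U+U_1)\mid Z,U]$, so
$$E_0\bar L^2=E\,L(S+D)L(S-D),\qquad S=U+\frac{U_1+U_2}2,\quad D=\frac{U_1-U_2}2 .$$
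Given $Z$, the vectors $S\sim N(0,I-H_Z/2)$ and $D\sim N(0,H_Z/2)$ are independent.

Let $S_\parallel=S^TD/|D|$, and let $S_\perp$ be the component of $S$ orthogonal to $D$. Conditioning on $(Z,D)$ shows that
$$|D|^2\sim\tfrac12\chi^2_p,\qquad S_\parallel\sim N(0,\tfrac12),\qquad |S_\perp|^2\sim\chi^2_{n-p}+\tfrac12\chi^2_{p-1}, \tag{6.1}$$
where all the variables on the right are independent. The unconditional law of $(S,D)$ is invariant under simultaneous orthogonal transformations of $\mathbb R^n$. It is therefore determined by (6.1).

We compare this law with a mixture of product laws. Let $B'\sim\mathrm{Beta}((p-1)/2,(n-p)/2)$ be independent of $B$, with $B'=0$ if $p=1$, and put $v=1-B'/2\in[1/2,1]$. Given $(B,B')$, let $S^*\sim N(0,vI_n)$ and $D^*\sim N(0,\frac12BI_n)$ be independent.

By the beta–gamma relations, $|D^*|^2$ and $|S^*_\perp|^2$ are independent and have the laws in (6.1). Given $(B,B',D^*,S_\perp^*)$, the coordinate $S^*_\parallel$ is $N(0,v)$. Replacing it by an independent $N(0,1/2)$ variable thus produces exactly the law of $(S,D)$. The $N(0,1/2)$ density is at most $\sqrt{2v}\le\sqrt2$ times the $N(0,v)$ density. Hence
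$$E_0\bar L^2\le\sqrt2\,E\,L(S^*+D^*)L(S^*-D^*)=\sqrt2\,E\prod_i(1+a_i^2Q), \tag{6.2}$$
where
$$Q=E\big[\psi(\omega(S_1^*+D_1^*))\,\psi(\omega(S_1^*-D_1^*))\mid B,B'\big].$$
The terms linear in $a_i$ vanish because $\psi$ is odd.

For centered jointly normal $X$ and $X'$, we have $E\sin X\sin X'\le\frac12\exp\{-\frac12\operatorname{Var}(X-X')\}$. Take $X=\omega\xi(S_1^*+D_1^*)$ and $X'=\omega\xi'(S_1^*-D_1^*)$ with $\xi,\xi'\in[1,2]$. Conditionally on $(B,B')$,
$$\operatorname{Var}(X-X')=\omega^2\{v(\xi-\xi')^2+\tfrac12B(\xi+\xi')^2\}\ge\tfrac12\omega^2(\xi-\xi')^2+2\omega^2B .$$
Since $\psi(u)=\int\xi\sin(\xi u)k(\xi)\,d\xi$, it follows that
$$Q\le2e^{-\omega^2B}\iint e^{-\omega^2(\xi-\xi')^2/4}k(\xi)k(\xi')\,d\xi\,d\xi'\le\frac{4\sqrt\pi\,\|k\|_\infty}{\omega}\,e^{-\omega^2B}.$$
The factors in (6.2) are positive and $1+u\le e^u$, which proves the lemma. $\square$

### Proof of Theorem 3.1

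We have $\omega\to\infty$ and $\omega\rho_n\max_i|x_i|\le Cr^{1/2}\log^2n\to0$. Thus Lemma 3.1 applies, $\max_i|a_i|\to0$, and
$$M_n:=\frac{C_k}\omega\sum_ia_i^2\le Cn\omega t^2\le Cc^2p\log\log n .$$
Put $l=200\log n$, and choose $c$ so small that $M_n\le(p/8)\log l$.

Let $U=nB/p$, so that $\omega^2B=lU$. The variable $B$ is distributed as the squared length of the projection of a uniform unit vector of $\mathbb R^n$ on $p$ coordinates. Lemma 2.2 of Dasgupta and Gupta (2003) therefore gives
$$P\{U\le u\}\le(ue^{1-u})^{p/2}\le(eu)^{p/2},\qquad 0<u<1 .$$
We split according to $U>1/100$, $l^{-1/2}<U\le1/100$ and $U\le l^{-1/2}$. This yields
$$E\exp(M_ne^{-lU})\le\exp(M_n/n^2)+\exp(M_ne^{-\sqrt l})\Big(\frac e{100}\Big)^{p/2}+\big(e^{1/2}l^{-1/8}\big)^p .$$
The first term tends to $1$ and the third tends to $0$. The second is at most $(e^{o(1)}\sqrt e/10)^p\le0.17$ for large $n$. Since $1.17\sqrt2<2$, Lemma 3.2 completes the proof. $\square$

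### Proof of Theorem 4.1

At the true value $b$, the signs $s_i=s_i(b)$ are independent, and $|Es_i|\le\lambda$ by (2.1). Hence $X'=n\{1+T(b)\}/2$ counts the successes in independent trials whose average success probability $\bar\pi$ lies in $[(1-\lambda)/2,(1+\lambda)/2]$.

Theorem 5 of Hoeffding (1956) states that, for integers $0\le j\le n\bar\pi\le j'\le n$, the probability of $j\le X'\le j'$ is at least its value under $B(n,\bar\pi)$. We apply it with $j=k_n+1$ and $j'=n-k_n-1$. The resulting binomial probability is symmetric about $\bar\pi=1/2$ and nondecreasing on $[0,1/2]$ (Yohai and Zamar, 2004, Lemma 1). So (4.1) holds with probability at least $1-\alpha_1$.

Next, $|H_WEs|\le\lambda\sqrt n$ and $E|H_W(s-Es)|^2\le\operatorname{tr}H_W\le p+1$. By Markov's inequality, (4.2) holds with probability at least $1-\alpha_2$. $\square$

### A lemma on oscillations

**Lemma 6.1** *Assume (C1)–(C3). For each $i$, let the random variable $A_i$ and the random function $\chi_i$ be determined by $(z_i,N_i)$. Suppose that $\sum_iE\exp(|A_i|/C_1)\le C_1n$ for a constant $C_1$, that $|\chi_i|\le1$, and that $\chi_i$ has total variation at most $1$. Put*
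$$\nu(b)=\frac1n\sum_i\big\{A_i\chi_i(e_i-w_i^Tb)-E[A_i\chi_i(e_i-w_i^Tb)]\big\}.$$
*Let $q\ge p+1$ and $1/n\le\delta\le R\le1$. Then each of the following holds with probability at least $1-e^{-q}$:*

*(i) $\sup_{|b|\le R}|\nu(b)-\nu(0)|\le C\{\sqrt{Rq/n}+q\log^2n/n\}$.*

*(ii) If also $\int|\chi_i|\le\delta$ for all $i$, then $\sup_{|b|\le R}|\nu(b)|\le C\{\sqrt{\delta q\log(3R/\delta)/n}+q\log^2n/n\}$.*

*Proof.* Consider independent variables $Y_i$ with $|Y_i|\le|A_i|\Delta_i$. Suppose that $0\le\Delta_i\le1$ and $E[\Delta_i\mid z_i,N_i]\le d\,\Omega_i$, where $d>0$ and $\sum E\Omega_i^2\le Cn$. By the Cauchy–Schwarz inequality, for every integer $j\ge1$,
$$\sum_iE|Y_i|^j\le d\Big(\sum_iEA_i^{2j}\Big)^{1/2}\Big(\sum_iE\Omega_i^2\Big)^{1/2}\le nd\,C^jj!\,.$$
Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10) then gives, with probability at least $1-2e^{-u}$,
$$\Big|\frac1n\sum_i(Y_i-EY_i)\Big|\le C\Big(\sqrt{\frac{du}n}+\frac un\Big). \tag{6.3}$$

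For (i), take $\delta=R$. Let $\delta_j=2^{-j}\delta$, and let $J=O(\log n)$ be the first index with $\delta_J\le n^{-2}$. Choose $\delta_j$-nets $\mathcal N_j$ of the ball $\{|b|\le R\}$ with at most $(3R/\delta_j)^{p+1}$ points, taking $\mathcal N_0=\{0\}$ for (i). At the points of $\mathcal N_j$ we apply (6.3) with $u=u_j=5q\log(3R/\delta_j)$, in three ways. Note that $f$ is bounded, being a Lipschitz density.

First, link each $b\in\mathcal N_j$, $j\ge1$, to a nearest $b'\in\mathcal N_{j-1}$. Bounded variation gives
$$E\big[\,|\chi_i(e_i-w_i^Tb)-\chi_i(e_i-w_i^Tb')|\ \big|\ z_i,N_i\big]\le\|f\|_\infty|w_i^T(b-b')|.$$
So (6.3) bounds $|\nu(b)-\nu(b')|$ with $d=2\delta_j$.

Second, for $b\in\mathcal N_J$, let $\Delta_i$ be the variation of $\chi_i$ on the interval with center $e_i-w_i^Tb$ and radius $\delta_J|w_i|$. Its conditional mean is at most $2\|f\|_\infty\delta_J|w_i|$. The moment bound and (6.3) therefore apply to $Y_i=|A_i|\Delta_i$ with $d=1/n$. They show that $|\nu(b')-\nu(b)|\le Cu_J/n$ simultaneously for all $|b'-b|\le\delta_J$.

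Third, in case (ii), (6.3) bounds $|\nu(b)|$ for $b\in\mathcal N_0$ with $d=\delta$.

The total failure probability is at most $6\sum_{j\ge0}(3\cdot2^j)^{-4q}\le e^{-q}$. Summing the bounds along a chain proves both assertions. $\square$

We use (i) also for vectors $A_i$ of dimension at most $p+1$ whose projections on all unit vectors satisfy the moment condition. Take a union bound over a $1/2$-net of the unit sphere, which has at most $5^{p+1}$ points, and let $q$ be a large multiple of $p+1$. Since $r^2\log^2n=o(r^{3/2})$, we obtain
$$\sup_{|b|\le R}|\nu(b)-\nu(0)|=O_P(R^{3/2}),\qquad r\le R\le1. \tag{6.4}$$

We also use the standard bounds for a $j\times p$ standard normal matrix (Davidson and Szarek, 2001). With probability at least $1-2e^{-u^2/2}$, its singular values lie between $\sqrt j-\sqrt p-u$ and $\sqrt j+\sqrt p+u$.

### Proof of Theorem 4.2

Chebyshev's inequality gives $\lambda<\tau_n\le\lambda+Cn^{-1/2}$. By equivariance we may take $(\theta,\beta)=0$.

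Suppose first that (C3) holds. Then $E[s_i(b)\mid z_i]=-2f(0)w_i^Tb+O((w_i^Tb)^2)$. Let $\Gamma=\operatorname{diag}(|x|^2/n,I_p)$, whose eigenvalues are bounded away from zero. By (6.4), if $r\le R\to0$, then uniformly in $|b|\le R$,
$$n^{-1}W^Ts(b)=n^{-1}W^Ts(0)-2f(0)\Gamma b+O_P(R^{3/2}), \tag{6.5}$$
$$T(b)=T(0)-2f(0)\bar x\,t+O_P(R^{3/2}). \tag{6.6}$$
Second moments show that $|n^{-1}W^Ts(0)|=O_P(r)$ and $T(0)=O_P(n^{-1/2})$.

Now consider general errors. By (2.1), given $Z$, we can couple them with errors satisfying (C3) so that the two sequences agree outside a random set $\mathcal J$. After enlarging $\mathcal J$, we may assume that, given $Z$, it contains each index independently with probability exactly $\tilde\lambda$. Then $\mathcal J$ is independent of $Z$ and $|\mathcal J|=O_P(\tilde\lambda n)$. The submatrix of $W$ with rows in $\mathcal J$ has operator norm $O_P(\sqrt{\tilde\lambda n}+\sqrt p)$. Consequently, uniformly in $b$, the coupling changes $T(b)$ by $O_P(\tilde\lambda)$ and $n^{-1}W^Ts(b)$ by $O_P(\tilde\lambda+r^2)$.

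Put $R_0=r+\lambda+\tilde\lambda$. Every $b$ satisfying (4.2) has
$$|n^{-1}W^Ts(b)|\le n^{-1}\|W\|\,|H_Ws(b)|=O_P(R_0).$$
For a unit vector $u$, the function $\varrho\mapsto-n^{-1}u^TW^Ts(\varrho u)$ is nondecreasing. By (6.5), for each fixed $M\ge1$ its value at $\varrho=MR_0$ is at least $MR_0/C-O_P(R_0)-o_P(R_0)$, uniformly in $u$. Here $C$ and the $O_P$ term do not depend on $M$. Taking $M$ large, we conclude that
$$\sup\{|b|: b\text{ satisfies (4.2)}\}=O_P(R_0). \tag{6.7}$$

By (4.1), (6.6) and (6.7), every accepted $b$ has $2f(0)\bar x\,t$ within distance $\tau_n+O_P(R_0^{3/2}+\tilde\lambda)$ of the uncontaminated value of $T(0)$. This proves the theorem. $\square$

### Proof of Theorem 4.3

(i) Let $b$ be the true value. Condition (4.2) fails with probability at most $\alpha/4$ as before, and so does (4.3) by Chebyshev's inequality.

For $i\in D_1$, couple $s_i=s_i(b)$ with a fair sign $\epsilon_i$ so that $P\{s_i\ne\epsilon_i\}\le\lambda/2$. Do this independently over $i$, and independently of the $N_i$ and of the errors in $D_2$. Let $\xi^*$ be defined as $\xi(b)$ with $\epsilon_i$ in place of $s_i$. The variables $|N_i|\epsilon_i$ are independent standard normal, and $(Z_1^TZ_1)^{-1/2}Z_1^T$ has orthonormal rows. Hence $\xi^*\sim N(0,\varsigma^2I_p)$, independently of the errors in $D_2$.

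The variables $|N_i|(s_i-\epsilon_i)$ are independent, with means at most $\lambda$ in absolute value and second moments at most $2\lambda$. Therefore
$$E|\xi^*-\xi(b)|^2\le\varsigma^2(\lambda^2n+2\lambda p).$$
Take $\zeta=\xi^*$. The first inequality in (4.4) fails with probability at most $\alpha/4$ by Markov's inequality. The second fails with probability at most $\alpha/4$ by Chebyshev's inequality, applied conditionally on the errors in $D_2$. This proves (i).

(ii) Again take $(\theta,\beta)=0$, and put $\bar x_2=n^{-1}\sum_{i\in D_2}|x_i|\ge\bar x/2$. The proof of Theorem 4.2, with $T_2$ in place of $T$, shows that every accepted $b$ has $|t|=O_P(\lambda+n^{-1/2}+r^{3/2})$. This suffices if $p\le n^{1/4}$ or $\lambda\ge r^{3/2}$. Passing to subsequences, we may therefore assume that
$$p>n^{1/4}\quad\text{and}\quad\lambda<r^{3/2}.$$

By (6.7), the accepted $b$ have norm $O_P(r)$. All estimates below are uniform in $|b|\le Mr$, for an arbitrary fixed $M\ge1$. We have $\varsigma\asymp n^{-1/2}$, $h\asymp r/\sqrt{\log n}$ and $e^{v_i}\le n^{\kappa/8}$. Also $\max_i|z_i|^2\le2p$ with probability tending to one.

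We first record some properties of the kernels. Four integrations by parts give
$$|K_v(u)|+|K_v'(u)|\le Ce^v(1+|u|)^{-4}. \tag{6.8}$$
Taking Fourier transforms shows that $\int K_v=1$ and that $K_0$ is the convolution of $K_v$ with $N(0,v)$. Since $S_v$ is odd, it follows that for standard normal $N$,
$$E\,S_v(u+\sqrt v\,N)=S_0(u). \tag{6.9}$$
The function $\chi_v(u)=\operatorname{sgn}(u)-S_v(u/h)$ is odd away from zero and is bounded by $Ce^v(1+|u|/h)^{-3}$. As $f$ is Lipschitz, for every $a\in\mathbb R$,
$$|E\chi_v(e_1-a)|\le Ce^vh^2,\qquad E\chi_v(e_1-a)^2\le Ce^{2v}h. \tag{6.10}$$

*Step 1: comparison of $T_2$ and $\mu$.* When $\max_i|z_i|^2\le2p$, (6.9) gives
$$T_2(b)-\mu(b)=\frac1n\sum_{i\in D_2}\sigma_i\chi_0(e_i-w_i^Tb).$$
The right-hand side has mean $O(h^2)=o(\rho_n)$ by (6.10). We apply Lemma 6.1(ii) to a constant multiple of $\chi_0$, with $\delta=h$ and $R=Mr$. Since $\sqrt{hp\log(3Mr/h)/n}\asymp\rho_n$ and $p\log^2n/n=o(\rho_n)$, we obtain
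$$T_2(b)-\mu(b)=O_P(\rho_n). \tag{6.11}$$

*Step 2: the gradient of $\tilde T$.* We have
$$\nabla\tilde T(b)=-\frac2{nh}\sum_{i\in D_2}\sigma_iw_i\,K_{v_i}\Big(\frac{e_i-w_i^Tb}h\Big).$$
By (6.8), $h^{-1}EK_v((e_1-a)/h)=f(0)+O(|a|+e^vh)$. Thus the mean of the gradient is $(-2f(0)\bar x_2,\,0)+O(n^{\kappa/8}r)$ in Euclidean norm.

At $b=0$, the centered gradient has mean square norm at most $Cn^{\kappa/4}r^2/h$. The function $K_{v_i}(\cdot/h)$ has supremum and total variation at most $Cn^{\kappa/8}$. So (6.4) bounds the increments of the centered gradient by $O_P(n^{\kappa/8}r^{3/2}/h)$. Altogether,
$$\nabla\tilde T(b)=(-2f(0)\bar x_2,\,0)+O_P(\Lambda),\qquad \Lambda=n^{\kappa/8}\sqrt{r\log n}\le n^{-\kappa/8}\sqrt{\log n}. \tag{6.12}$$

The Gaussian Poincaré inequality gives $V(b)\le\varsigma^2E_{\xi^*}|\nabla_\eta\tilde T(t,\eta+\xi^*)|^2$. When $|\xi^*|\le2\varsigma\sqrt p$, we use (6.12) with a larger $M$. The complementary event has probability at most $e^{-p/2}$, and the gradient is everywhere at most $n^C$ when $\max_i|z_i|^2\le2p$. Since $p>n^{1/4}$,
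$$\sqrt{V(b)}=O_P(\varsigma\Lambda)=o_P(n^{-1/2}). \tag{6.13}$$

*Step 3: the point $\eta+\zeta$ hardly depends on $b$.* Apply (6.4) with $A_i=|N_i|z_i$ for $i\in D_1$. Since $E|N_i|=\sqrt{2/\pi}$,
$$\frac1m\sum_{i\in D_1}|N_i|\{s_i(b)-s_i(0)\}z_i=-\sqrt{8/\pi}\,f(0)\,\eta+O_P(r^{3/2}).$$
Moreover, $(Z_1^TZ_1/m)^{-1/2}=I_p+O_P(r)$ in operator norm. By the choice of $\varsigma$, it follows that $\xi(b)=\xi(0)-\eta+O_P(r^{3/2})$. Any $\zeta$ in (4.4) has $|\zeta-\xi(b)|\le C(\lambda+r\sqrt\lambda)\le Cr^{3/2}$. Hence
$$\eta+\zeta=\xi(0)+O_P(r^{3/2}),\qquad |\xi(0)|=O_P(r). \tag{6.14}$$

*Step 4: conclusion.* The vector $\xi(0)$ is independent of $(z_i,e_i)_{i\in D_2}$. Conditionally on it, $\operatorname{sgn}(e_i-z_i^T\xi(0))$ has mean $O(|\xi(0)|^2)$ for $i\in D_2$, because $Ez_i=0$. By (6.10), $\tilde T(0,\xi(0))$ has conditional mean $O_P(n^{\kappa/8}r^2)=o_P(\rho_n)$ and conditional variance at most $C(1+n^{\kappa/4}h)/n\le C/n$. Combining this with (6.12), (6.14) and $\Lambda r^{3/2}=o(\rho_n)$, we get
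$$\tilde T(t,\eta+\zeta)=-\{2f(0)\bar x_2+o_P(1)\}\,t+O_P(n^{-1/2})+o_P(\rho_n).$$
On the other hand, (4.3), (4.4), (6.11) and (6.13) show that the left-hand side is $O_P(\lambda+n^{-1/2}+\rho_n)$, uniformly over accepted $b$. This proves (ii). $\square$

### Proof of Theorem 4.4

Let $t^*$ be any one of the three numbers
$$c\rho_n,\qquad \sqrt{\log2}/|x|,\qquad \lambda/\max_i|x_i|,$$
where $c$ is the constant of Theorem 3.1. We claim that for each $|t|\le t^*$ there is a product law $Q_t$ for a vector $\varepsilon$, independent of $Z$, with two properties:

(a) the errors $\varepsilon_i-tx_i$ are admissible;

(b) the likelihood ratio of $(Z,(I-H_Z)\varepsilon)$, relative to standard normal $\varepsilon$, has second moment at most $2$.

For the first number this is Theorem 3.1. For the second, take $Q_t=N(tx,I_n)$. The full likelihood ratio has second moment $e^{t^2|x|^2}\le2$, and (b) follows from Jensen's inequality.

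For the third, take $Q_t=N(0,I_n)$, so that only (a) needs proof. We may assume $\lambda>0$. We use the construction in the proof of Theorem 4.4 of Kakiuchi and Kimura (2012). Let $m_+=\Phi^{-1}((1+\lambda)/2)$, which exceeds $\lambda$. Let $F_+$ have density $\phi/(1+\lambda-2\gamma)$ on $(\Phi^{-1}(\gamma),m_+)$, density $\phi/(1-\lambda)$ on $(m_+,\infty)$, and density zero elsewhere. Then $F_+$ has median $m_+$, and $\Phi\in\mathcal P_{c_1,c_2,\gamma}(F_+)$ because
$$c_1\le1-\lambda\le1+\lambda-2\gamma\le c_2 .$$
The set of $F$ with $\Phi\in\mathcal P_{c_1,c_2,\gamma}(F)$ is convex and invariant under reflection, and it contains $\Phi$. Mixing $\Phi$ with $F_+$ or its reflection therefore gives such an $F$ with a positive density and any prescribed median in $[-\lambda,\lambda]$. Since $|tx_i|\le\lambda$, this proves (a).

Let $P_\beta$ and $Q_{t,\beta}$ be the laws of $(Z,Z\beta+\varepsilon)$ for $\varepsilon\sim N(0,I_n)$ and $\varepsilon\sim Q_t$, respectively. Give $\beta$ the prior $\Pi_j=N(0,jI_p)$. We can write
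$$Z\beta+\varepsilon=(I-H_Z)\varepsilon+Z\{\beta+(Z^TZ)^{-1}Z^T\varepsilon\}.$$
The total variation distance between $\Pi_j$ and any fixed translate of it tends to zero as $j\to\infty$. By dominated convergence, each of the two mixtures is therefore within $o(1)$ in total variation of the corresponding law of $(Z,(I-H_Z)\varepsilon+Z\beta)$, with $n$ held fixed. By (b) and the Cauchy–Schwarz inequality, every measurable function $\varphi$ of the data with values in $[0,1]$ satisfies
$$\Big(\int Q_{t,\beta}\varphi\;d\Pi_j(\beta)\Big)^2\le2\int P_\beta\varphi\;d\Pi_j(\beta)+o(1),\qquad j\to\infty. \tag{6.15}$$

Let $\varphi$ be the conditional probability, given the data, that $t\in I_n$. By (a), $Q_{t,\beta}\varphi\ge1-\alpha$ for all $\beta$. We integrate over $t$, as in Pratt (1961), and use Fatou's lemma. This gives
$$\liminf_{j\to\infty}\int E_\beta\big|I_n\cap[0,t^*]\big|\,d\Pi_j(\beta)\ge\frac{(1-\alpha)^2}2\,t^* .$$
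Put $c'=(1-\alpha)^2/6$. Then $E_\beta|I_n\cap[0,t^*]|\ge2c't^*$ for some $\beta$. Since the variable is at most $t^*$, it follows that $P_\beta\{|I_n|\ge c't^*\}\ge c'$.

Choosing the largest of the three values of $t^*$ proves the first assertion. The choice $t^*=c\rho_n$ uses coverage only under the laws $Q_{t,\beta}$ of Theorem 3.1, which proves the second. $\square$

### Proof of Corollary 4.1 and Theorem 5.1

Corollary 4.1 follows from Theorem 4.3 with $f_0=\phi(0)$ and from Theorem 4.4. Its last assertion uses $n^2\rho_n^4=p^3(\log\log n)^2/(n\log n)$.

Theorem 5.1(i) follows from Theorem 4.3. For (ii), subtract $\theta x$ from the responses, so that the hypothesized value becomes $t=\theta_0-\theta$. If $c$ is small enough, then $|t|$ is at most the largest of the three values of $t^*$ above. Applying (6.15) to the acceptance probability of the test shows that $\sup_\beta P_\beta\{\text{accept}\}\ge(1-\alpha)^2/2$. $\square$
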